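# Perfect Cycle Canceling Norms for Minimum Cost Flow and the Projective Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Most positive cut canceling is steepest descent in a norm, and its iterates follow a shortest path in that norm. Its usual primal counterpart, canceling a most negative node-disjoint family of cycles, makes detours. We ask whether another norm on circulations can avoid them. Call a norm *perfect* if every run of steepest descent is a shortest path, for all costs, all bounds, and all ways of breaking ties. We prove that the circulations of a network have a perfect norm if and only if every block of the network embeds in the projective plane. For a 2-connected nonplanar network we find all perfect norms.

We also settle the question for arbitrary real constraint matrices. A perfect norm exists if and only if, after a linear change of variables, every constraint bounds a single variable or the sum or difference of two variables.

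**Key words:** minimum cost flow, cycle canceling, cut canceling, steepest descent, projective plane, signed graph

## 1 Introduction

The minimum cost flow problem can be solved by canceling negative cycles in the primal, or by canceling positive cuts in the dual. Most rules for choosing a cycle have a partner that chooses a cut, with a parallel analysis. Shigeno, Iwata, and McCormick (2000) survey these pairs and add a new one. They match the most positive cut (MPC) of Hassin (1983) with the most negative node-disjoint family of cycles (MNDC), and they describe this match as imperfect.

This paper shows that, in one precise sense, no perfect match exists on general networks. We determine exactly which networks have one, and then do the same for all linear programs.

### 1.1 Does the Most Positive Cut Have a Perfect Dual?

Each of these rules picks a direction of steepest descent in some norm. MPC uses $\max_i\pi_i-\min_i\pi_i$ on node potentials modulo constants. MNDC uses the largest amount of flow passing through a node. The minimum mean cycles of Goldberg and Tarjan (1989) use the $\ell_1$ norm.

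MPC wastes no motion: its step lengths add up to the distance between its first and last iterates. MNDC lacks this property. Take directed triangles $Q_1,\dots,Q_4$ in a chain, so that consecutive triangles share one node and the others are disjoint. Give the arcs bounds $0$ and $1$, and give the triangles costs $-2,-1,-1,-2$. From the zero flow, MNDC cancels $Q_1+Q_4$, and then must cancel $Q_2$ and $Q_3$ separately. It travels distance 3 to reach a flow of norm 2.

This might only mean that the norm was badly chosen. We therefore allow any norm at all. It may depend on the graph, but not on the costs or bounds. Is there one in which cycle canceling never makes a detour?

### 1.2 Earlier Work

The closest published results that we know give sufficient conditions for a fixed norm. Kolmogorov and Shioura (2009) and Murota and Shioura (2014) express the number of steepest descent steps for an L-convex function by the distance to the optimum. Fujishige, Murota, and Shioura (2015) prove a shortest path theorem for polyhedral L-concave functions, which covers Hassin's algorithm. Minamikawa and Shioura (2021) treat M-convex functions.

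Hirai (2015, 2017) proves a bound of this kind, up to two extra steps, for L-convex functions on products of trees and on buildings of type C. His setting includes sums as well as differences of variables; see also Iwamasa (2026). The "if" part of our Theorem 1.2 is a continuous counterpart of his bound. Our contribution is the converse, over all norms and all real matrices.

On planar graphs, face potentials turn circulations into tensions (Hassin (1981)). Our passage from linear algebra to surfaces follows Mac Lane (1937). It amounts to the theorem of Slilaty (2005) that a connected cographic matroid is signed-graphic exactly when its graph is projective-planar.

### 1.3 Overview of Our Results

Perfect norms are defined formally in Section 2. All norms in this paper are symmetric.

**Theorem 1.1** *The circulations of a graph $G$ have a perfect norm if and only if every block of $G$ embeds in the projective plane. If $G$ is 2-connected and nonplanar, its perfect norms are exactly the positive multiples of*
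$$\Big\|\sum_F s_F\,\partial F\Big\|=\max_F|s_F|,\tag{1}$$
*where $F$ ranges over the faces of an embedding in the projective plane, and $\partial F$ is a unit flow around $F$.*

Thus $K_{3,3}$, $K_6$, and the Petersen graph have perfect cycle canceling rules, while $K_7$ and $K_{3,5}$ have none. Every graph has a perfect cut canceling rule.

**Theorem 1.2** *A finite spanning family of real linear forms has a perfect norm if and only if there is a basis $y_1,\dots,y_r$ of the dual space such that every form in the family is a multiple of some $y_i$ or $y_i\pm y_j$.*

In other words, the constraint normals must lie along the root system $B_r$. No integrality or unimodularity is assumed.

Section 2 fixes notation. Section 3 turns perfection into a condition on the faces of the unit ball, and Section 4 studies how the ball can grow by one dimension. Sections 5 and 6 prove Theorems 1.1 and 1.2. Section 7 discusses consequences and open questions.

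## 2 The Basics of Canceling in a Norm

### 2.1 Runs and Perfect Norms

A *system* is a finite family $A$ of nonzero linear forms spanning the dual of an $r$-dimensional real space $V$. We count forms up to proportionality. For cycle canceling, $V$ is the space of circulations and the forms are the flows on the non-bridge arcs. For cut canceling, the forms are the potential differences.

An *instance* asks us to minimize $f(x)=\sum_{a\in A}f_a(a(x))$. Each $f_a$ is convex and piecewise linear, and may be $+\infty$ outside a closed interval. In a *linear instance* we minimize a linear function subject to finite bounds $l_a\le a(x)\le u_a$.

Fix a norm with unit ball $K$. A *step* from a nonoptimal feasible $x$ chooses any $d\in K$ minimizing the directional derivative $f'(x;d)$. It moves along $d$ until some $a(x)$ reaches its next bound or breakpoint. (A family of cycles is thus canceled by one common amount.) A *run* is a finite sequence of steps from $x^0$ to $x^k$, and its *length* is the sum of the norms of its steps.

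The norm, or its ball, is *perfect* if every run on every linear instance has length $\|x^k-x^0\|$.

### 2.2 Flats, Frames, and Connectivity

A *flat* is the common kernel of some forms of $A$. The nonzero restrictions of the forms make a flat into a system. A *circuit* is a vector spanning a one-dimensional flat, and every flat is spanned by its circuits. The *support* of a vector or flat is the set of forms not vanishing on it. A *minor* is obtained by restricting to a flat and keeping a spanning subfamily.

We call a basis as in Theorem 1.2 a *frame*. A multiple of $y_i$ is a *half-edge*, and a multiple of $y_i\pm y_j$ is a *link*. Such a form *involves* the indices that appear in it. The links define the *link graph* on $\{1,\dots,r\}$.

A system is *connected* if it is not covered by two proper subspaces whose dimensions sum to at most $r$. It is *3-connected* if the same holds with $r+1$. These are the usual notions for the simple matroid of $A$, and we use other matroid terms for $A$ as in Oxley (2011). A frame of a connected system has a connected link graph.

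We use the following known results.

* **(M1)** A system is regular if and only if it has no $U_{2,4}$ minor. A regular system is graphic if and only if it has no minor $M^*(K_5)$ or $M^*(K_{3,3})$ (Tutte (1958, 1959)). A regular system is determined by its matroid, up to linear isomorphism and scaling of forms (Brylawski and Lucas (1976)).
* **(M2)** Every element of a connected nonbinary matroid lies in a $U_{2,4}$ minor (Bixby (1974)).
* **(M3)** Let $N$ be a 3-connected minor of a 3-connected matroid $M$, and let their ranks differ by at least $k$, where $k\le3$. Then $M$ has $k$ independent elements $e$ such that the simplification of each $M/e$ is 3-connected and has an $N$ minor (Whittle (1999) for $k\le 2$, Costalonga (2012) for $k=3$).

The circulations of $G$ have matroid $M^*(G)$, which is graphic exactly when $G$ is planar. A graphic system consists of differences $\pi_u-\pi_v$. If it is connected, then for each node $t$ the forms $\pi_u-\pi_t$ give a frame.

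We also need a standard ear argument.

**Lemma 2.1** *Let $A$ be connected.*

*(a) If $a\in A$ vanishes on a nonzero connected flat $L$, then $L$ lies in a connected flat of one higher dimension on which $a$ does not vanish.*

*(b) The circuits are not covered by two proper subspaces of $V$.*

**Proof:** (a) Let $S$ be the support of $L$. By connectivity, some circuit $C$ has a support that contains $a$ and meets $S$. Choose one with $\operatorname{supp}C\setminus S$ minimal. The flat $L'$ of vectors supported in $S\cup\operatorname{supp}C$ is connected.

If $\dim L'\ge\dim L+2$, some $b\in\operatorname{supp}C\setminus S$ is independent of $a$ on $L'$. Then $L'$ has a circuit on which $b$ vanishes and $a$ does not. Its support meets $S$, since it cannot lie properly inside $\operatorname{supp}C$. This contradicts the choice of $C$.

(b) Use induction on $r$, the case $r=1$ being clear. By (a) there is a connected flat $\ker a$, and by induction it is one of the two subspaces. The other then contains all circuits with $a(C)\ne0$. But these span $V$. Indeed, by (a) each circuit in $\ker a$ lies in a connected two-dimensional flat on which $a\neq0$, and that flat has two further circuits. ∎

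## 3 Recognizing Perfect Norms

Write $K^\circ$ for the polar of $K$, and $h(g)=\max_{x\in K}g(x)$. If $K$ is a polytope, its *facet normals* are the vertices of $K^\circ$. Our working tool is the following criterion, which is in the spirit of the ball intersection properties of approximation theory (Yost (1979)).

**Theorem 3.1** *A ball $K$ is perfect if and only if it is a polytope satisfying*

> **(F)** *If the affine hull of a face of $K$ meets a flat, then the face itself meets that flat.*

*In this case a run of length $t$, on any instance, ends at a minimizer of $f$ over $x^0+tK$.*

**Proof:** Let $K$ be perfect. We first prove:

> (∗) Suppose the form $g$ does not vanish on the flat $L$. If $v$ maximizes $g$ on $K$ and $w$ maximizes $g$ on $K\cap L$, then some $y\in K^\circ$ has $y(v)=y(w)=1$.

If $v\in L$, take $y=g/h(g)$. Otherwise start at $0$ and minimize $-g$ subject to $|a(x)|\le1$ for the forms vanishing on $L$. Break ties by taking the direction nearest to $v$ in a Euclidean metric. The first direction is $v$.

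Let $d,d'$ be consecutive directions. They differ, and $(1-\varepsilon)d+\varepsilon d'$ was feasible when $d$ was chosen, for small $\varepsilon>0$. By strict convexity, the pair $(-g(d),|d-v|^2)$ therefore increases lexicographically at each step. So no set of tight bounds repeats, and the process stops.

It cannot stop at an optimum, since $w$ is always an improving direction. Hence it stops at a steepest direction that meets no bound and so lies in $L$. At that point $w$ is steepest too. Put large finite bounds on the other forms and take a last step along $w$. By perfection, any $y\in K^\circ$ with $y(x^k-x^0)=\|x^k-x^0\|$ equals 1 on every direction used. This proves (∗).

Let $y$ be an exposed point of $K^\circ$, exposed by the unit vector $v$. Apply (∗) with $g=y$ and $L$ spanned by a circuit $C$. We get
$$y(C)\in\{0,\pm\|C\|\}.\tag{2}$$
Only finitely many forms satisfy (2) for all circuits. By Straszewicz's theorem (Rockafellar (1970), Theorem 18.6), $K^\circ$ is a polytope, and so is $K$.

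We prove (F) for proper faces $F$ by downward induction on dimension. Suppose $\operatorname{aff}F$ meets $L$, and let $\Phi$ be the face of $K^\circ$ dual to $F$. Take a saddle point $(g,w)$ of
$$\gamma=\min_{g\in\Phi}\max_{w\in K\cap L}g(w).$$
If $\gamma=1$, then $w\in F$. Suppose $\gamma<1$. By induction the inner maximum is 1 on every proper face of $\Phi$, so $g$ is relatively interior to $\Phi$. Hence $y(w)=\gamma$ for all $y\in\Phi$. Also $g$ does not vanish on $L$, since $g=1$ on $\operatorname{aff}F$. Now (∗), with $v$ relatively interior to $F$, gives $y\in\Phi$ with $y(w)=1$, a contradiction.

Conversely, let $K$ be a polytope satisfying (F). Along a run we maintain slopes $\lambda_a\in\partial f_a(a(x))$ such that $g=-\sum\lambda_aa$ has $g(d)=h(g)$ for all directions $d$ used so far. Before each step, choose such slopes with $h(g)$ minimum. Since $x$ is not optimal, $g\ne0$. Let $F$ be the face of $K$ maximizing $g$.

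Let $T$ be the cone defined by $a(d)\le0$ whenever $\lambda_a$ can be increased within $\partial f_a(a(x))$, and $a(d)\ge0$ whenever it can be decreased. Then $f'(x;d)\ge-g(d)$, with equality exactly on $T$.

Suppose $\operatorname{aff}F$ misses $T$. Farkas' Lemma gives an allowed change $\mu$ of the slopes with $\sum\mu_aa=1$ on $F$. For small $\varepsilon>0$, the slopes $\lambda+\varepsilon\mu$ give the same face $F$ and a smaller $h(g)$, a contradiction.

So $T\cap\operatorname{aff}F$ is a nonempty polyhedron. A minimal face of it has the form $L\cap\operatorname{aff}F$ for a flat $L$, and (F) shows that $F$ meets $T$. Hence the steepest directions are exactly those in $F\cap T$. The slopes remain valid along such a step, so the invariant is preserved.

At the end $g(x^k-x^0)=t\,h(g)$, so $\|x^k-x^0\|=t$. Moreover $f(x)-f(x^k)\ge g(x^k-x)\ge0$ for all $x\in x^0+tK$. ∎

**Corollary 3.2** *If $y_1,\dots,y_r$ is a frame, then $\max_i|y_i(x)|$ is perfect. Any perfect norm restricts to a perfect norm on each minor.*

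**Proof:** Given a point in a flat and in the affine hull of a face, truncate each $y_i$ to $[-1,1]$. This preserves the equations $y_i=0$ and $y_i=\pm y_j$, and moves the point into the face.

For minors, a flat can be imposed by zero bounds, and discarding forms only weakens (F). ∎

This proves the "if" part of Theorem 1.2. Truncating potentials to $[0,1]$ shows in the same way that the MPC norm is perfect.

**Lemma 3.3** *Let $K$ be perfect.*

*(a) On the vertices of $K$, each $a\in A$ takes only the values $0$ and $\pm h(a)$.*

*(b) Let $vv'v''$ be a triangular face, and suppose some $a\in A$ has $a(v)=0$ and $a(v')=a(v'')\ne0$. Then every $b\in A$ has $b(v)=0$ or $b(v')=b(v'')$.*

*(c) On a connected flat $L$, each facet normal of $K$ restricts to zero or to a facet normal of $K\cap L$.*

*(d) If $K$ is a parallelotope $\{|y_i|\le1\}$, then the $y_i$ form a frame. If $K$ is a cross-polytope $\operatorname{conv}\{\pm e_i\}$, then each circuit is a multiple of some $e_i$ or $e_i\pm e_j$.*

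**Proof:** (a) A vertex with $0<a(v)<h(a)$ has an edge along which $a$ increases. This edge violates (F) for $\ker a$.

(b) If $b(v')\ne b(v'')$, then $\ker a\cap\ker b$ meets the plane of the triangle. It can meet the triangle only at $v$.

(c) Suppose $y|_L\ne0$, and write it as a convex combination of facet normals $y'$ of $K\cap L$, with positive weights. By (2), each $y'$ agrees with $y$ on every circuit of $L$ with $y(C)\ne0$. So $\ker y$ and $\ker(y-y')$ cover the circuits of $L$, and Lemma 2.1(b) gives $y'=y|_L$.

(d) Suppose all sums $\sum\pm\alpha_i$ lie in $\{0,\pm\alpha\}$, where $\alpha=\sum|\alpha_i|$. Changing one sign shows that each $|\alpha_i|$ is $0$, $\alpha/2$, or $\alpha$. Apply this to (a) and to (2). ∎

**Lemma 3.4** *Let $K$ be perfect and $r=2$. Suppose there are exactly three forms, with circuits $C_1+C_2+C_3=0$. Then either $K$ is a parallelogram, or the $C_i$ have equal norms and $K$ is a hexagon whose facet normals are multiples of the three forms. If there are at least four forms, then $K$ is a parallelogram.*

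**Proof:** Suppose a facet normal is nonzero on all three circuits. By (2) we may assume $\|C_3\|=\|C_1\|+\|C_2\|$, and such a normal is unique up to sign. Any other facet normal vanishes on one circuit, which makes the other two norms equal. That circuit must be $C_3$, so $K$ is a parallelogram.

Otherwise every facet normal is a multiple of a form. At least two forms occur, so (2) makes the three norms equal.

With four forms, apply this to two different triples. ∎

## 4 Adding One Dimension

In this section $A'$ is a connected system with a perfect ball $K'$, and $a\in A'$ is scaled so that its maximum on $K'$ is 1. We assume that $V=\ker a$ has dimension $r\ge2$ and that its system $A$ is connected. Put $K=K'\cap V$. A *lift* of a form of $A$ is a form of $A'$ that restricts to it.

### 4.1 Parallelotopes

**Lemma 4.1** *Let $K=\{|y_i|\le1\}$ be a parallelotope. Then one of the following holds.*

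*(i) $K'$ is a parallelotope.*

*(ii) $r=2$ and $K'$ is a cross-polytope.*

*(iii) $r\ge3$, and there are a nonempty index set $J$ and an index $k\notin J$ such that every form of $A$ involving $J$ is a link with both ends in $J\cup\{k\}$. The lifts of these forms lie in a subspace $W_1$ of dimension $|J|+1$ with $a\notin W_1$. All other forms of $A'$ lie in the subspace $W_2=\operatorname{span}(a,\ y_i:i\notin J)$ of dimension $r+1-|J|$.*

In case (iii), $A'$ is not 3-connected.

**Proof:** By Lemma 3.3(c), each facet normal of $K'$ is $\pm a$ or extends some $\pm y_i$. Extend $y_i$ by the average of the two extreme such extensions. Then
$$K'=\{|a|\le1,\ \ |y_i|+\mu_i|a|\le1\text{ for all }i\},\qquad0\le\mu_i\le1.$$
Let $D=\{i:\mu_i>0\}$. If $D$ is empty we have (i). Otherwise the vertices of $K$ are vertices of $K'$. Scale each lift to the form $(y_i\pm y_j)/2+\beta a$ or $y_i+\beta a$. By Lemma 3.3(a), it takes values in $\{0,\pm1\}$ on all vertices of $K'$.

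Call the vertices with $a=1$ *top* vertices. Changing the sign of $y_i$ at a top vertex changes a link at $i$ by $1-\mu_i$. So $\mu_i=1$ for all $i\in D$. Now $|D|=1$ gives (i), and $|D|=r=2$ gives (ii). Assume from now on that $|D|\ge2$ and $r\ge3$.

A top vertex $t$ has $y_i=0$ on $D$ and $y_i=\pm1$ off $D$. Fix $i\in D$. Let $v,v'$ be vertices of $K$ that differ only in $y_i$ and agree with $t$ off $D$. Their signs on $D\setminus\{i\}$ are ours to choose. Then $tvv'$ is a triangular face, and we obtain:

> (†) If a lift $b$ involves $i\in D$ and $b(t)\ne0$, then $b'(t)\ne0$ for every lift $b'$ that involves $D$ but not $i$.

Indeed, choose the signs so that $b'(v)=b'(v')\neq0$. Since $b(v)\ne b(v')$, Lemma 3.3(b) excludes $b'(t)=0$.

It suffices to find $J$, $k$, and a top vertex $t$ such that every lift involving $J$ is a link within $J\cup\{k\}$ and vanishes at $t$. We can then let $W_1$ consist of the forms in $\operatorname{span}(a,\ y_j:j\in J\cup\{k\})$ that vanish at $t$.

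*Case 1: Some index is outside $D$.* Take a link $b$ joining $i\in D$ to $o\notin D$. Its two values on top vertices differ by 1, so exactly one is zero. Choose $t$ with $b(t)=0$, and obtain $t'$ by changing the sign of $y_o$.

Let $b'$ involve an index in $D\setminus\{i\}$. Then $b'(t)=0$, since otherwise (†) would give $b(t)\ne0$. If $b'$ does not involve $i$, then (†) gives $b'(t')\neq0$, so $b'$ involves $o$. Thus $b'$ is a link to $i$ or to $o$.

If no such $b'$ involves $o$, take $J=D\setminus\{i\}$ and $k=i$. If one does, repeat the argument with it in place of $b$. This covers the lifts involving $i$ as well, and we take $J=D$ and $k=o$.

*Case 2: Every index is in $D$.* There is one top vertex $t$. Since $A'$ is connected, some lift is nonzero at $t$.

Suppose a link $b$ joining $i$ and $j$ is nonzero at $t$. Since $r\ge3$, we may assume that a link $b'$ joins $i$ to a third index $l$. By (†) applied at $j$, we have $b'(t)\ne0$. Take $v,v'$ differing in $y_i$. Choose the sign of $y_j$, and name the two vertices, so that $b(v)=0$ and $b(v')=b(t)$. Choose the sign of $y_l$ so that $b'(v')=0$. Then $b'(v)\ne0$ and $b'(v')\ne b'(t)$, contrary to Lemma 3.3(b).

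So all links vanish at $t$, and a half-edge at some index $i$ does not. By (†), every link involves $i$. A half-edge at $j\ne i$ would be nonzero at $t$ by (†), and then every link would also involve $j$. This is impossible for $r\ge3$. Take $J=D\setminus\{i\}$ and $k=i$. ∎

### 4.2 Cross-Polytopes

For $K=\operatorname{conv}\{\pm e_i\}$, let $\xi_i$ be the coordinate forms. Call the forms $\sum\pm\xi_i$ *sign vectors*.

**Lemma 4.2** *Suppose a 3-connected system $A$ with $r\ge3$ has a perfect cross-polytope. Then, up to scaling, $A$ consists of coordinate forms and sign vectors. It contains a coordinate form, its sign vectors span, and it has a frame.*

*If $r\ge4$, then $A$ consists of all $r$ coordinate forms and exactly $r$ sign vectors. Each of these sign vectors differs in a single position, up to sign, from only two of the others.*

**Proof:** By Lemma 3.3(a), we may take all coefficients in $\{0,\pm1\}$. Suppose, after sign changes, that $\sum_{i\in S}\xi_i\in A$ with $2\le|S|<r$. By Lemma 3.3(b), the coefficients of every form either vanish off $S$ or are constant on $S$. These subspaces have dimensions $|S|$ and $r-|S|+1$, contrary to 3-connectivity.

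By 3-connectivity, every circuit is nonzero on at least three forms. By Lemma 3.3(d), at most two of them are coordinate forms. So no circuit lies in the common kernel of the sign vectors, and they span.

Take a basis $f_1,\dots,f_r$ of sign vectors in $A$. Its dual basis consists of circuits $z_k=(\pm e_i\pm e_j)/2$, which we view as $r$ edges on $r$ nodes. This graph has a cycle. The edges of the cycle span the $e_i$ on it, so no sign vector vanishes on all of them. Hence the cycle contains every $z_k$. It follows that
$$\xi_i=(\pm f_k\pm f_l)/2,\tag{3}$$
where $z_k,z_l$ are the two edges at $i$.

Every sign vector is nonzero on an odd number of edges, since this holds for $f_1$ and one sign change toggles two edges. Suppose $A$ has a further sign vector $f$. It is nonzero on at least three edges. For any two of them, one of $z_k\pm z_l$ is a circuit, so they are adjacent by Lemma 3.3(d). Thus $r=3$.

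For $r\ge4$, equation (3) now shows that the $f_k$ form a frame and gives the last assertion. All $\xi_i$ occur, because each $z_k$ is nonzero on three forms.

For $r=3$, a frame is $\xi_1+\xi_2,\ \xi_1-\xi_2,\ \xi_3$. Some $\xi_i$ occurs, because two planes cover the four sign vectors. ∎

**Lemma 4.3** *If $A$ and $A'$ are 3-connected, $r\ge3$, and $K$ is a cross-polytope, then $K'$ is a cross-polytope.*

**Proof:** Let $T$ be the face of $K'$ with $a=1$. By Lemma 3.3(a), $K'\cap\{a\ge0\}=\operatorname{conv}(K\cup T)$.

Suppose a linear function exposes a vertex $v$ of $K$ and an edge $E$ of $T$. After adding a multiple of $a$, it exposes the triangle $\operatorname{conv}(v,E)$ in this half of $K'$. The triangle is a face of $K'$, since a two-dimensional face passing below $a=0$ would meet $V$ in a segment. By Lemma 3.3(b), applied with $a$, every form vanishes at $v$ or is constant on $E$. But the sign vectors of $A$ are nonzero at $v$ and span, a contradiction.

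So the interior of each vertex normal cone of $K$ exposes a single vertex of $T$. The resulting map on vertices is onto, and it multiplies each edge vector of $K$ by a nonnegative factor. The factors agree around each triangle, and hence everywhere. Therefore $T=\mu K+t$, with $\mu\le1$ because $(T-T)/2\subseteq K$. If $\mu=0$ we are done.

Suppose $\mu>0$, and extend the coordinates by $\xi_i(t)=0$. A lift $\xi_i+\beta a$ takes the values $\beta$ and $\beta\pm\mu$ on the vertices of $T$. Lemma 3.3(a) forces $\beta=0$ and $\mu=1$, so $K'$ is a prism. A lift $f+\beta a$ of a sign vector then has $\beta\in\{0,\pm1\}$. Since $A'$ is connected, after sign changes it contains $u=\xi_1+\dots+\xi_r+a$.

Apply Lemma 3.3(b) with $u$ to the triangles $t-e_i,\ t+e_j,\ t+e_l$. For a lift $f+\beta a$, it shows that $f_j\ne f_l$ implies $f_i=\beta$ for every third index $i$. Hence each lift of another sign vector is $\pm(u-2\xi_j)$ for some $j$. Repeating this with one of these in place of $u$ shows that every sign vector has just one lift.

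For $r\ge4$ this contradicts the last assertion of Lemma 4.2. For $r=3$, at least two of the forms $u-2\xi_j$ occur. If all three do, the circuit $(\xi,a)=(1,1,1,-1)$ violates (2). If only $j=1,2$ occur, then $(0,0,1,-1)$ is nonzero on at most two forms, contrary to 3-connectivity. ∎

Lemmas 4.1 and 4.3 together give:

**Corollary 4.4** *If $A$ and $A'$ are 3-connected and $K$ is a parallelotope or a cross-polytope, then $K'$ is also of one of these two kinds.*

## 5 Perfect Cycle Canceling

### 5.1 The Kuratowski Graphs

A *theta* is a union of three internally disjoint paths with the same ends. Its circulations form a connected two-dimensional flat.

**Lemma 5.1** *Every perfect ball for the circulations of $K_{3,3}$ or $K_5$ is a parallelotope.*

**Proof:** Suppose first that the ball on some theta is a parallelogram. In $K_{3,3}$, the theta lies in some $K_{3,3}-e$, which is a subdivision of $K_4$. In $K_5$, its paths have lengths $(1,2,2)$, $(1,2,3)$, or $(2,2,2)$. In each case one more path gives a spanning subdivision of $K_4$. This extends by single edges to the four-spoke wheel, to $K_5-e$, and to $K_5$.

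All these systems are 3-connected, so Corollary 4.4 applies at each step. The final ball is not a cross-polytope by Lemma 4.2, since the number of forms is not twice the dimension. So it is a parallelotope.

We now rule out the other possibility in Lemma 3.4, that every theta gives a hexagon. Any two cycles are joined by a chain of thetas, so we may assume that all cycles have norm 1. By (2), facet normals take values $0,\pm1$ on cycles. We claim that each facet normal $y$ is, up to sign, the flow on one arc.

In $K_{3,3}$, orient all arcs from one side to the other, and represent $y$ by arc weights. Any two perfect matchings differ by a cycle, and these differences span. So the six matchings have two consecutive weights. The three even matchings have the same total weight as the three odd ones. Hence one of the two weights belongs to exactly one even and one odd matching. Then $\pm y$ is the flow on their common arc.

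For $K_5$, first consider a four-spoke wheel. Write its circulations as $\sum\pi_iT_i$, where $T_1,\dots,T_4$ are its coherently oriented triangles. Sums of cyclically consecutive $T_i$ are cycles. So if a facet normal on the wheel has two or more nonzero coefficients, they alternate in sign around the wheel. Up to sign, the candidates are
$$\pi_i,\qquad\pi_i-\pi_j,\qquad y^\times=\pi_1-\pi_2+\pi_3-\pi_4.$$
The hexagon on the theta $\pi_2=\pi_3=\pi_4$ shows that $\pi_1$ is a facet normal. Likewise so is $\pi_3$.

Suppose $y^\times$ is one too. At $(1,\frac13,\frac23,\frac13)$ only $\pi_1$ and $y^\times$ are tight, so $\{\pi_1=y^\times=1\}$ is the affine hull of a face. It meets the flat $\pi_1=\pi_2=\pi_4$ only at $(1,1,2,1)$, which is outside the ball. This violates (F). By Lemma 3.3(c), $y$ is therefore nonzero on at most two triangles of any wheel.

Let $\Gamma$ consist of the edges of $K_5$ whose complementary triangle has $y\ne0$. The four triangles of a $K_4$ can be oriented to sum to zero, and then any two sum to a cycle. So the values of $y$ on them are all zero or are $1,-1,0,0$. Thus $\Gamma$ has degrees 0 and 2. It is a single cycle, and it determines $y$ up to sign.

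If $\Gamma$ had length 4 or 5, the rim of some wheel would contain three of its edges, and $y$ would be nonzero on three triangles of that wheel. So $\Gamma$ is a triangle, and $\pm y$ is the flow on the complementary arc. This proves the claim.

Each arc is by itself a path of some theta, so every arc flow is a facet normal. Label $K_{3,3}$ so that its sides are the odd and even nodes, and consider the following oriented cycles.

| Graph | Arcs $e,e'$ | Cycles through $e$ and $e'$ | $C_1,\ C_2$ |
|---|---|---|---|
| $K_{3,3}$ | $1\to2,\ 5\to4$ | 1254, 123654, 125436 | 1234, 4165 |
| $K_5$ | $1\to2,\ 4\to3$ | 12543, 12435 | 123, 314 |

The cycles in the third column have no other arc common to all of them. Their average shows that $\{x_e=x_{e'}=1\}$ is the affine hull of a face. It meets the flat of the theta $C_1\cup C_2$ only at $C_1+C_2$. This point has flow 2 on an arc, so (F) fails. ∎

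### 5.2 Regular Systems

**Lemma 5.2** *Let $A$ be connected, regular, and not graphic. In any frame of $A$ there are no half-edges, the link graph has no cut node, and the dual basis consists of circuits.*

**Proof:** Let $z_1,\dots,z_r$ be the dual basis. Replace each $z_i$ in turn by a circuit $C_i$ whose support lies in that of $z_i$, keeping a basis. Each form is nonzero on one or two of the $C_i$.

Since $A$ is regular, the supports of its circuits span an $r$-dimensional space over $GF(2)$. They are the minimal nonempty members of this space, and any basis of it represents the matroid of $A$. If the supports of the $C_i$ were independent, we would have a binary representation with at most two ones per column. Then $A$ would be graphic.

So some nonempty subfamily of these supports covers each form zero or two times. By connectivity it is the whole family. Hence every form is a link, and $z_i$ is a multiple of $C_i$.

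Finally, take a component of the link graph with $i$ deleted, and add the supports of its $C_j$ modulo 2. The result is a nonempty subset of $\operatorname{supp}C_i$, so it is all of $\operatorname{supp}C_i$. There is therefore only one component. ∎

**Theorem 5.3** *Every perfect ball of a connected, regular, nongraphic system is a parallelotope.*

**Proof:** By (M1) and Lemma 5.1, the ball is a parallelotope on some connected nongraphic flat of dimension 4 or 6. Enlarge this flat one dimension at a time by Lemma 2.1(a), and apply Lemma 4.1.

In case (iii), Lemma 5.2 shows that $J\cup\{k\}$ contains all indices and that every lift involves $J$. Then every form except $a$ lies in the hyperplane $W_1$, contrary to connectivity. So case (i) holds at every step. ∎

**Proof of Theorem 1.1:** The circulation space is the direct sum of those of the blocks, and each summand is a flat. Frames of the blocks combine into a frame, and planar blocks have frames. By Corollary 3.2 it is enough to treat a 2-connected nonplanar graph, provided that we produce a frame. Let it have $n$ nodes and $m$ arcs, so $r=m-n+1$.

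An embedding of this graph in the projective plane is cellular and has $r$ faces. Their boundaries span the circulations, since the first real homology of the projective plane vanishes. They are thus a basis. Each arc is traversed twice in total, so the coordinates $s_F$ form a frame, and (1) is perfect.

Conversely, take a perfect norm. By Theorem 5.3 and Lemmas 3.3(d) and 5.2, it is the maximum norm in a basis of multiples of cycles $C_1,\dots,C_r$, and each arc lies in exactly two of these cycles. The multipliers have equal absolute values across each link, and hence throughout.

Glue a disc along each $C_i$. Split each node at which the result is pinched, leaving $n'\ge n$ nodes. We obtain a closed surface, which is connected because the link graph is. It is not orientable, since otherwise a signed sum of the $C_i$ would vanish. Its Euler characteristic is $n'-m+r=1+n'-n$. So it is the projective plane, $n'=n$, and the norm is a multiple of (1). ∎

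## 6 General Systems

### 6.1 Gadgets

For a nonregular system, we must glue frames along 2-separations. We record what lies across a separation by a small placeholder.

Let $M$ be a system and $q\in M$. To *attach a gadget at $q$*, add a new dimension, choose a plane through $q$ that leaves the old span, and replace $q$ by three forms in this plane. These three forms and $q$ must be pairwise independent. This is a 2-sum with $U_{2,4}$. We write $M[Q]$ for a result of attaching one gadget at each $q\in Q$. Restricting to the kernel of one gadget form *collapses* the gadget back to $q$.

A plane containing three links or half-edges of a frame is of one of two kinds. A *coordinate plane* is spanned by two frame vectors. A *triangle plane* contains, after sign changes, just $y_i-y_j$, $y_j-y_k$, and $y_i-y_k$.

**Lemma 6.1** *(a) Let a three-dimensional system consist of two gadgets at the same form $q$. Every perfect ball is a parallelotope. Its frame $y_0,y_1,y_2$ has $y_0$ proportional to $q$, and gadget $i$ consists of $y_i$ and $y_i\pm y_0$.*

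*(b) If $M$ consists of three forms $q_1,q_2,q_3$ in a plane, then $M[\{q_1,q_2,q_3\}]$ has no perfect norm.*

**Proof:** (a) Collapsing one gadget leaves four forms in a plane. By Lemmas 3.4 and 4.1, the ball is a parallelotope or a cross-polytope. The system has eleven circuits up to scaling, while Lemma 3.3(d) allows a cross-polytope only nine.

In dimension three, a triangle plane meets any other triangle or coordinate plane in one of its own three forms. Since $q$ is not a gadget form, both gadget planes are coordinate planes.

(b) Suppose there is a perfect ball. Let $L_k$ be the flat on which gadget $k$ vanishes, so that (a) applies to $L_k$. Let $z_i$ be the circuit supported on gadget $i$, and scale that gadget's forms to equal 1 on $z_i$. By (a), one of them, $b_i$, is the average of the other two.

By Lemma 3.3(c), a facet normal $y$ with $y(z_1)\ne0$ agrees with $y(z_1)b_1$ on $L_2$ and $L_3$. These flats span, so $y$ is a multiple of $b_1$. The same holds for the other gadgets, and the remaining facet normals lie in the span of $M$. So the ball is the product of a polygon and three segments.

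Gadget $i$ contains a form $b_i+\gamma q_i$ with $\gamma\ne0$. By Lemma 3.3(a), $q_i$ takes only two values on the vertices of the polygon. The polygon is then a parallelogram with a facet normal along each of $q_1,q_2,q_3$, which is impossible. ∎

**Lemma 6.2** *In the setting of Section 4, let $A'=M[Q]$, where $M$ is 3-connected of dimension at least 2. Suppose $K$ is a parallelotope.*

*(a) If $r\ge3$ and $a$ lies in no gadget plane, then $K'$ is a parallelotope.*

*(b) If $Q=\{q\}$, $M$ has at least four forms, and $a$ is a gadget form, then $q$ is a half-edge in the frame of $K$.*

**Proof:** Suppose case (iii) of Lemma 4.1 holds. Each gadget has two forms in the same $W_i$, so its plane lies in that $W_i$. Hence the subspaces $W_i\cap\operatorname{span}M$ cover $M$. Each gadget accounts for one further dimension, so their dimensions sum to at most $\dim M+1$.

By 3-connectivity, one $W_i$ contains $\operatorname{span}M$, and the other meets it in at most a line. The first is proper, so the second contains exactly one gadget plane. Counting dimensions shows that it equals this plane.

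This plane is not $W_1$. Otherwise $|J|=1$, and at most two forms involve $J$. The third gadget form would lie on the line $W_1\cap W_2$, which is the line of attachment.

So the plane is $W_2=\operatorname{span}(a,y_k)$. This is excluded in (a), which proves (a). In (b), it shows that $q$ restricts to a multiple of $y_k$, as required.

For the rest of (b), Lemma 6.1(a) excludes case (ii), so assume $K'$ is a parallelotope and work in its frame. The family $M\setminus\{q\}$ is connected and spans a hyperplane. Let $z\ne0$ be annihilated by it. The indices it involves are connected by its links, and include all but at most one index. Hence $z$ either has a single nonzero coordinate, or has all coordinates of equal absolute value.

In both cases some form of each triangle plane vanishes on $z$. No gadget form does. So the gadget plane is a coordinate plane, and on $\ker a$ it restricts to the line of one frame vector. ∎

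### 6.2 The Classification

The connected components of a system are minors of it, and their frames combine. Thus the case $Q=\emptyset$ of the next result completes the proof of Theorem 1.2.

**Theorem 6.3** *If $M$ is connected and $M[Q]$ has a perfect norm, then $M$ has a frame in which every $q\in Q$ is a half-edge.*

**Proof:** We use induction on the dimension of $M$. If $M$ is graphic and $|Q|\le1$, use the frame $\pi_u-\pi_t$, with $t$ an end of the arc in $Q$ if there is one. If $M$ is regular and nongraphic and $Q=\emptyset$, use Theorem 5.3. If $M$ consists of three forms in a plane, then $|Q|\le2$ by Lemma 6.1(b), and any two of the forms can be scaled to a frame. We exclude these cases.

*Case 1: $M$ is 3-connected and $Q=\emptyset$.* Now $M$ is not regular. By (M3) there is a chain of 3-connected flats, dropping one dimension at a time, that ends in a plane with at least four forms. By Lemma 3.4 and Corollary 4.4, the ball is a parallelotope or a cross-polytope. Lemma 3.3(d) or Lemma 4.2 gives a frame.

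*Case 2: $M$ is 3-connected and $Q\ne\emptyset$.* Fix one way to collapse each gadget, and let $K_M$ be the ball obtained by collapsing them all. It suffices to show that $K_M$ is a parallelotope. Indeed, we can then apply Lemma 6.2(b) to each $q\in Q$, with the other gadgets collapsed.

If $M$ is regular and nongraphic, Theorem 5.3 applies. Otherwise choose $Q_0\subseteq Q$ with two elements if $M$ is graphic, and with one element if $M$ is not regular. We claim that every perfect ball of $M[Q_0]$ is a parallelotope. This is enough, since a section of a parallelotope by the kernel of a link or half-edge is a parallelotope.

We prove the claim by a separate induction on $\dim M$. In dimension 2 with $|Q_0|=1$, it is Lemma 6.1(a). In dimension 2 with $|Q_0|=2$, restrict to the kernel of the third form of $M$, and apply Lemmas 6.1(a) and 6.2(a).

In higher dimensions, we need a form $a\in M$ outside the span of $Q_0$ whose kernel is 3-connected, and is nonregular if $M$ is. In dimension at least 4, use (M3), with $k=2$ and $N=U_{2,4}$ in the nonregular case, and with $k=3$ and $N=U_{1,1}$ in the graphic case. In dimension 3, use (M2) in the nonregular case; in the graphic case any form outside the span will do. Induction and Lemma 6.2(a) now give the claim.

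*Case 3: $M$ is not 3-connected.* Write $M$ as a 2-sum of connected systems $M_1,M_2$ of smaller dimension. Their spans meet in the line of a form $q$, which we include in both. Split $Q$ accordingly, so that $M[Q]$ is the 2-sum of $M_1[Q_1]$ and $M_2[Q_2]$.

Either side can be reduced to a single copy of $q$ by taking a minor. By (M2), a nonregular side can instead be reduced to a gadget at $q$. If this leaves two gadgets at the same form, we collapse one.

Suppose one side, say $M_2[Q_2]$, is graphic. Then $Q_2=\emptyset$. Induction gives a frame of $M_1$ in which $Q_1$ consists of half-edges. Scale $q$ to equal $y_i-y'$, where $y'$ is zero or some $\pm y_j$. Write $M_2$ as a family of differences with $q=\pi_s-\pi_t$. Adding $y'+\pi_u-\pi_t$ for the other nodes $u$ gives the required frame.

Suppose both sides are nonregular. Induction applies to $M_1[Q_1\cup\{q\}]$ and $M_2[Q_2\cup\{q\}]$. Rescale one of the two frames so that they contain the same multiple of $q$, and take their union.

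In the remaining situation one side, say $M_2$, is regular and nongraphic, with $Q_2=\emptyset$. The other side is nonregular, since otherwise we would be in an excluded case. Induction on $M_2[\{q\}]$ then gives a frame of $M_2$ with a half-edge. This contradicts Lemma 5.2, so the situation does not occur. ∎

## 7 Consequences and Future Directions

The perfect rule on a projective-planar network is easy to carry out. It chooses values $s_F\in[-1,1]$ for the faces, subject to one inequality of the form $\pm s_F\pm s_{F'}\le0$ for each tight bound. The doubling construction of Hochbaum et al. (1993) reduces this to a minimum cut problem, just as for MPC. By Theorem 3.1, every iterate is the cheapest feasible flow within the distance traveled. This concerns distance only, and we claim no improved running time.

On a nonplanar block, the rule necessarily gives cycles different weights. In (1), a facial cycle has norm 1. A noncontractible cycle has norm $1/2$, because twice that cycle is a signed sum of all the faces. So a perfect rule must count a noncontractible cycle twice, something that no rule choosing among families of disjoint cycles does.

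Two hypotheses deserve further study. The first is symmetry. The sufficiency proof in Theorem 3.1 does not use it. A triangle centered at the origin satisfies (F) for six lines through the origin, namely its medians and the parallels to its sides. A frame in the plane allows only four lines, so Theorem 1.2 does not extend unchanged to asymmetric unit balls. We do not know whether such balls add any graphs to Theorem 1.1.

The second is that ties may be broken arbitrarily. We do not know whether more systems qualify when only one prescribed tie-breaking rule has to avoid detours.
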